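# The Price of Misspecification in Convex Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsybakov's lower bound for convex aggregation uses only regression functions in the convex hull of the dictionary. We determine how far such a bound can be raised, for a given dictionary, by allowing all bounded regression functions. We consider Gaussian regression with a known design distribution and $M$ uniformly bounded functions. If the minimax risk over their hull is at most $k/n$, $k\ge1$, we construct an aggregate whose remainder term is at most of order
$$\frac kn\Big[1+\log\log\Big(e+\frac Mk\Big)\Big]+\frac{\sqrt{k\log M}}n .$$
For some dictionaries no estimator does better, provided that the design has a non-atomic part, $k\le M$ and $k\log M\le c\sqrt n$. In particular, when the risk over the hull is at least $(\log M)/n$, it gives the optimal rate of aggregation up to a factor $\log\log M$, and this factor cannot be removed. Under fixed design, the upper bound holds for least squares.

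## 1 Introduction

Suppose that we observe $n$ independent pairs $(X_i,Y_i)$ satisfying
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$
The $X_i$ have a known distribution $P^X$ on a Borel set $\mathcal X\subset\mathbf R^d$, and the errors are Gaussian and independent of the design. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2(P^X)$. The risk of an estimator $T$ is $R(T,f)=E_f\|T-f\|^2$. Put $\mathcal F_0=\{f:\|f\|_\infty\le L\}$.

A *dictionary* is a collection $f_1,\dots,f_M\in\mathcal F_0$, $M\ge2$. Its *hull* is
$$G=\Big\{f_\lambda=\sum_j\lambda_jf_j:\ \lambda\in\Lambda^M\Big\},\qquad \Lambda^M=\Big\{\lambda:\ \lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\}.$$
The smallest remainder term of convex aggregation over a class $\mathcal F$ of regression functions is
$$\Delta_n(G,\mathcal F)=\inf_T\sup_{f\in\mathcal F}\Big[R(T,f)-\min_{g\in G}\|g-f\|^2\Big].$$
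For $G\subset\mathcal F\subset\mathcal F_0$, it lies between
$$r_n(G)=\Delta_n(G,G)\qquad\text{and}\qquad \Delta_n(G)=\Delta_n(G,\mathcal F_0).$$

Following Juditsky and Nemirovski (2000), Tsybakov (2003) found the order of $\sup_G\Delta_n(G)$, under a density assumption on $P^X$ and for $\log M=O(n)$. It is $M/n$ for $M\le\sqrt n$, and $\sqrt{n^{-1}\log(1+M/\sqrt n)}$ otherwise. His lower bound uses an orthogonal dictionary, and correlated dictionaries can be much cheaper to aggregate. Moreover, it uses only functions $f\in G$, so it is really a bound on $r_n(G)$. This is an ordinary minimax risk, governed by the local entropy of $G$ (Le Cam (1973), Birgé (1983), Neykov (2023)). It is natural to ask whether the same argument gives the right rate for each dictionary.

**Problem.** Given $n$, $M$ and $r_n(G)$, how large can $\Delta_n(G)$ be?

For $k\ge1$ define
$$\Psi(k,M)=k\big[1+\log\log(e+M/k)\big]+\sqrt{k\log M}.$$
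We prove that $r_n(G)\le k/n$ implies $\Delta_n(G)\le C\Psi(k,M)/n$, for every dictionary and every design distribution (Theorem 2). If $P^X$ has a non-atomic part, $k\le M$ and $k\log M\le c\sqrt n$, this order is attained by some dictionary with $r_n(G)\asymp k/n$ (Theorem 1). So the argument can miss an unbounded factor. However, once $r_n(G)$ exceeds the model selection rate $(\log M)/n$, it misses at most $\log\log M$.

The closest earlier result that we know is due to Zhang (2013). For fixed design and a well-specified $\ell_1$ constraint, he obtained an estimator within a factor $\sqrt{\log M}$ of the minimax risk for every design matrix. Theorem 3 below reduces this factor to $\log\log M$ when the minimax risk is at least $\sigma^2(\log M)/n$. It also allows misspecification and applies to constrained least squares itself. Upper bounds adapted to the dictionary appear in Koltchinskii (2009) and Mourtada, Vaškevičius and Zhivotovskiy (2023). The rates in Lecué (2013), Bellec (2019) and Peng (2026) are optimal in the worst case over dictionaries. Rakhlin, Sridharan and Tsybakov (2017) compared misspecified and well-specified rates for classes of entropy $\varepsilon^{-p}$. The rates agree for $p<2$ and can differ polynomially for $p>2$. We assume nothing about the growth of the entropy.

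The difficulty is that, for $f\notin G$, moving $g$ by a distance $\eta$ can change $\|g-f\|^2$ by order $\eta$ rather than $\eta^2$. A net of $G$ is therefore not enough, and one needs an *unbiased* random rounding. Maurey's sampling (Pisier (1981)), used by Tsybakov, is unbiased but ignores the entropy of $G$. We remove the bias of a net in about $\log\log M$ steps.

Several ingredients are borrowed. The preliminary removal of a subspace follows Zhang (2013). The telescoping over sample sizes comes from multilevel Monte Carlo (Blanchet and Glynn (2015)), and dithering comes from quantization theory (Zamir and Feder (1992)). Milman and Szarek (2000) studied a related question on the mean width of polytopes with few vertices and small entropy. Our example is a weighted forest, similar to the critical trees of Lifshits (2012). We analyze it by the second moment method (Ingster and Suslina (2003)).

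## 2 Assumptions and lower bounds

We use two assumptions.

**(A1)** The $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $0<\sigma<\infty$.

**(A2)** Some Borel set $S$ with $P^X(S)>0$ contains no atom of $P^X$.

Assumption (A1) holds throughout. Assumption (A2) is weaker than the density assumption of Tsybakov (2003), and it is needed only for the examples. Positive constants $c,C,c_i,C_i$ depend only on $\sigma$, $L$ and, where (A2) is used, $P^X(S)$. We write $\mathrm{KL}$ for the Kullback divergence, and use the variational inequality
$$\int Z\,d\rho\le \mathrm{KL}(\rho,\pi)+\log\int e^Z\,d\pi. \tag{2}$$
Note that $\Psi(k,M)$ is nondecreasing in $k$, and that $\Psi(ak,M)\le a\Psi(k,M)$ for $a\ge1$.

We begin with three standard tools.

**Lemma 1.** *If $G$ contains $N\ge2$ functions with pairwise distances in $[\varepsilon/8,\varepsilon]$, then*
$$r_n(G)\ge c_1\min\{\varepsilon^2,(\log N)/n\},$$
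*where $c_1$ depends only on $\sigma$.*

*Proof.* Lemma 1 of Tsybakov (2003) concerns $N\ge2$ functions with squared pairwise distances at least $4\psi$ and pairwise divergences at most $(\log N)/16$. It states that the minimax risk over them is at least a constant times $\psi$. In model (1) the divergence between $f$ and $g$ is $n\|f-g\|^2/(2\sigma^2)$. Contract the given functions towards one of them by the factor $\min\{1,\sigma\varepsilon^{-1}\sqrt{(\log N)/(8n)}\}$. They stay in $G$, and that lemma applies. ∎

**Lemma 2.** *Suppose that each of $k$ dictionary elements is at distance at least $\delta>0$ from the span of the other $k-1$. Then*
$$r_n(G)\ge\frac{k}{n/\sigma^2+4\pi^2k^2/\delta^2}.$$

*Proof.* Give these elements independent weights with density $2k\sin^2(\pi kx)$ on $[0,1/k]$. This density has Fisher information $4\pi^2k^2$. Let $\Gamma$ be the Gram matrix of the elements, with eigenvalues $s_i$. We may assume that the estimator lies in their span.

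By the van Trees inequality (Gill and Levit (1995)), the Bayes mean squared error matrix of the weights is at least $(n\Gamma/\sigma^2+4\pi^2k^2I)^{-1}$. Hence
$$r_n(G)\ge\sum_{i=1}^k\big(n/\sigma^2+4\pi^2k^2/s_i\big)^{-1}.$$
The diagonal entries of $\Gamma^{-1}$ are the inverse squares of the distances in the statement. Thus $\sum_i s_i^{-1}\le k/\delta^2$, and Jensen's inequality concludes the proof. ∎

The next lemma is the bound for the progressive mixture (Catoni (2004), Juditsky, Rigollet and Tsybakov (2008), Dalalyan and Tsybakov (2012)).

**Lemma 3.** *Let $\pi$ be a finitely supported distribution on $L_2(P^X)$, and put $\beta=2\sigma^2+8L^2$. There is an estimator $T$ such that, for all $f\in\mathcal F_0$ and all distributions $\rho$,*
$$R(T,f)\le\int\|u-f\|^2\rho(du)+\frac\beta n\,\mathrm{KL}(\rho,\pi).$$

*Proof.* Let $\bar u$ be $u$ truncated to $[-L,L]$, and put $\ell_i(u)=(Y_i-u(X_i))^2$. Define
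$$w_i(u)\propto\pi(u)\exp\Big(-\sum_{t\le i}\ell_t(\bar u)/\beta\Big),\qquad g_i=\sum_uw_i(u)\bar u .$$
Condition on the first $i$ observations and on $X_{i+1}=x$. Set $h=\bar u(x)-g_i(x)$, $a=f(x)-g_i(x)$ and $\kappa=8L^2/\beta$. The conditional mean of $\exp\{(\ell_{i+1}(g_i)-\ell_{i+1}(\bar u))/\beta\}$ is $\exp\{(2ah-\kappa h^2)/\beta\}$. This is concave in $h$ on the interval $|a-\kappa h|\le2L$, which contains all possible values of $h$. Since $h$ has $w_i$-mean zero, two applications of Jensen's inequality give
$$E\,\ell_{i+1}(g_i)\le-\beta E\log\sum_uw_i(u)e^{-\ell_{i+1}(\bar u)/\beta}.$$
Sum over $0\le i<n$. The right side telescopes, and by (2) the sum is at most $n\int E\ell_1(\bar u)\,\rho(du)+\beta\,\mathrm{KL}(\rho,\pi)$. Take $T=n^{-1}\sum_{i<n}g_i$. ∎

We also use the projection estimator from Theorem 4 of Tsybakov (2003). For a subspace $W$ with orthonormal basis $e_1,\dots,e_s$, it is $\hat f_W=\sum_j\big(n^{-1}\sum_iY_ie_j(X_i)\big)e_j$. If $f_W$ is the projection of $f\in\mathcal F_0$ on $W$, then
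$$E_f\|\hat f_W-f_W\|^2\le(\sigma^2+L^2)s/n. \tag{3}$$

**Theorem 1.** *Assume (A1) and (A2). There exist $c_0,c,C$ such that, for all integers $M\ge2$ and $1\le k\le M$ with $k\log M\le c_0\sqrt n$, some dictionary of $M$ functions satisfies*
$$c\,\frac kn\le r_n(G)\le C\,\frac kn\qquad\text{and}\qquad\Delta_n(G)\ge c\,\frac{\Psi(k,M)}n .$$

*Proof.* Repeated bisection of $S$ gives an infinite orthonormal system of Rademacher type, bounded by $B=P^X(S)^{-1/2}$. All functions $\varphi$ below are distinct members of it. Dictionaries with fewer than $M$ elements are completed by zeros. In each construction $\|f_j\|_\infty\le Bk/\sqrt n$, which is at most $L$ for small $c_0$.

*Step 1: a bound for forests.* Take $m\le k$ rooted trees of depth $J$, in which each vertex of depth $l-1$ has $b_l\ge2$ children. Assume that $mb_1\cdots b_J\le M$. Write $|v|$ for the depth of $v$. Write $v\le w$ if $v$ is a non-root vertex on the path to the leaf $w$, including $w$ itself. For weights $\varepsilon_l>0$, the dictionary consists of the functions
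$$f_w=\sum_{v\le w}\varepsilon_{|v|}\varphi_v,$$
one for each leaf. Put $a_l=(\sigma/2)\sqrt{(\log b_l)/n}$, and suppose that $\sum_la_l\le\sigma\sqrt{(\log M)/n}$. We claim that
$$\Delta_n(G)\ge2\sum_la_l\varepsilon_l-\frac1m\sum_l\varepsilon_l^2-\frac{8\sigma^2m}n. \tag{4}$$

Choose independent uniform leaves $w_1,\dots,w_m$, one in each tree, and set
$$f=\sum_{i=1}^m\sum_{v\le w_i}a_{|v|}\varphi_v,\qquad g=\frac1m\sum_{i=1}^mf_{w_i}\in G .$$
Then $\|f\|_\infty\le B\sigma m\sqrt{(\log M)/n}$ and $\|f\|^2\le\sigma^2m(\log M)/n$. For small $c_0$ it follows that
$$\|f\|_\infty\le\min(L,\sigma),\qquad \|f\|_\infty^2\|f\|^2\le\sigma^4m/n. \tag{5}$$
By orthonormality,
$$\|f\|^2-\|g-f\|^2=2\sum_la_l\varepsilon_l-\frac1m\sum_l\varepsilon_l^2 .$$
So (4) follows if every estimator $T$ satisfies
$$E\big[\|f\|^2-\|T-f\|^2\big]\le8\sigma^2m/n, \tag{6}$$
where $E$ also averages over $f$.

Let $\bar P$ be the law of $2n$ observations with this random $f$, and let $P_0$ be their law when $f=0$. Let $f'$ be an independent copy of $f$. By (5) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
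$$E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=E\Big(\int e^{ff'/\sigma^2}dP^X\Big)^{2n}\le e^{2m}\,E\,e^{2n\langle f,f'\rangle/\sigma^2}.$$
In a given tree, the two paths share exactly $l$ non-root vertices with probability at most $(b_1\cdots b_l)^{-1}$. They then contribute the factor $(b_1\cdots b_l)^{1/2}$ to the last exponential. Its expectation is therefore at most $(\sum_{l\ge0}2^{-l/2})^m\le4^m$. Hence $\mathrm{KL}(\bar P,P_0)\le4m$.

Let $T$ use the first $n$ observations. We may assume that $|T|\le L$. The variable
$$Z=\sigma^{-2}\sum_{i=n+1}^{2n}\big[Y_iT(X_i)-T(X_i)^2/2\big]$$
satisfies $E_0e^Z=1$. Its mean under $\bar P$ is $n/(2\sigma^2)$ times the left side of (6). Thus (2) gives (6), and (4) is proved.

*Step 2: two simple cases.* Put $\tau=\log(e+M/k)$, so that $\Psi=k+k\log\tau+\sqrt{k\log M}$. Let $C_1\ge3$ be a sufficiently large constant.

If $\Psi\le C_1k$, take $f_j=k\varphi_j/\sqrt n$ for $j\le k$. Lemma 2 and (3) give $r_n(G)\asymp k/n$. This suffices, since $\Delta_n(G)\ge r_n(G)$.

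Otherwise one of the last two terms of $\Psi$ is at least $\Psi/3>C_1k/3$. Suppose first that it is $\sqrt{k\log M}$, so that $k\le\log M$. Take $m=J=1$, $b_1=M$ and $\varepsilon_1=\sqrt{k/n}$. Lemma 1 and the zero estimator give $r_n(G)\asymp k/n$. By (4),
$$n\Delta_n(G)\ge\sigma\sqrt{k\log M}-k-8\sigma^2\ge c\Psi .$$

*Step 3: the main case.* It remains to treat $k\log\tau\ge\Psi/3>C_1k/3$. Let $J$ be the largest integer with $k\,2^{4^{J+1}}\le M$. For large $C_1$ we have $J\ge(\log\tau)/2$. Take
$$m=k,\qquad b_l=2^{4^l},\qquad\varepsilon_l=2^{-l}k/\sqrt n .$$
Then $\sum_la_l\le2a_J\le\sigma\sqrt{(\log M)/n}$. All levels contribute equally to the first sum in (4), and
$$n\Delta_n(G)\ge k\big(\sigma J\sqrt{\log2}-1-8\sigma^2\big)\ge c\Psi .$$
Lemma 2, applied to one leaf from each tree, gives $r_n(G)\ge ck/n$.

We now show that the levels do not add up in $r_n(G)$. For $\lambda\in\Lambda^M$ and a non-root vertex $v$, let $\mu(v)$ be the total weight of the leaves $w\ge v$. Put $x_v=k\mu(v)4^{-|v|}$. Then
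$$f_\lambda=n^{-1/2}\sum_v2^{|v|}x_v\varphi_v .$$
Along a path, $x_v$ decreases by a factor of at least 4 at each step. Consequently
$$\sum_v4^{|v|}\min(x_v^2,\sqrt{x_v})=k\sum_{w:\lambda_w>0}\lambda_w\sum_{v\le w}\min(x_v,x_v^{-1/2})\le\Big(\frac43+2\Big)k\le4k. \tag{7}$$
Replace each $x_v$ by $z_v=\lfloor x_v\rfloor$. By (7), this changes $f_\lambda$ by at most $4k/n$ in squared norm, and $\sum_v4^{|v|}\sqrt{z_v}\le4k$.

The support of $z$, together with the roots, is closed under taking ancestors. Encode $z$ by a depth-first traversal. Each vertex of the support uses an opening bit, a closing bit, $4^{|v|}$ bits for its position among its siblings, and at most $1+2\log_2z_v\le3\sqrt{z_v}$ bits for $z_v$. Each root uses one closing bit. This is a prefix code of length at most
$$k+\frac94\sum_v4^{|v|}\sqrt{z_v}\le10k .$$
So there are at most $2^{10k}$ rounded functions. Lemma 3, with the uniform distribution on them, gives $r_n(G)\le Ck/n$. ∎

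## 3 Attainability of the lower bound

We now show that no dictionary is worse than those of Theorem 1. The design distribution is arbitrary in this section.

Suppose that $r_n(G)\le k/n$ with $k\ge1$. Fix $C_0>\max(1,2/\sigma^2,1/c_1)$. Replacing $k$ by $\lceil C_0k\rceil$ changes $\Psi$ by at most a constant factor. We may therefore assume that $k$ is an integer and
$$r_n(G)\le\frac k{C_0n}. \tag{8}$$
Put $\eta=\sqrt{k/n}$. The constants in Lemmas 4 and 5 depend only on $\sigma$.

**Lemma 4.** *Under (8), there is a subspace $W$ of dimension less than $k$ with the following properties. Let $\Pi$ be the projection on $W^\perp$, and put $G'=\Pi G$.*

*(i) $\|\Pi f_j\|\le2\pi\sigma k/\sqrt n$ for all $j$.*

*(ii) For $\varepsilon\ge\eta$, every subset of $G'$ of diameter at most $\varepsilon$ splits into at most $e^{4k}$ sets of diameter at most $\varepsilon/2$.*

*Proof.* If the dictionary spans fewer than $k$ dimensions, let $W$ be its span. Otherwise choose $k$ elements with the largest Gram determinant. Among them, take the one closest to the span of the other $k-1$. Call this span $W$ and this distance $\delta$. Every $f_j$ is within $\delta$ of $W$, since otherwise an exchange would increase the determinant. If $\delta>2\pi\sigma k/\sqrt n$, Lemma 2 gives $r_n(G)>\sigma^2k/(2n)$, contrary to (8). This proves (i).

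For (ii), take a maximal family $\Pi g_1,\dots,\Pi g_N$ in the given subset with pairwise distances greater than $\varepsilon/4$, where $g_i\in G$. It suffices to show that $N\le e^{4k}$.

Let $Q$ be the convex hull of the $g_i$. The convex set $A=(I-\Pi)Q$ has dimension $s<k$. Each of the sets
$$0.9\,(I-\Pi)g_i+0.1\,A$$
lies in $A$ and occupies the fraction $10^{-s}$ of its $s$-dimensional volume. Hence some point $a$ belongs to at least $N10^{-k}$ of them. For each such $i$, choose $g_i'\in Q$ so that $u_i=0.9g_i+0.1g_i'\in G$ satisfies $(I-\Pi)u_i=a$.

Since $\Pi Q$ has diameter at most $\varepsilon$, the pairwise distances of the $u_i$ lie between $0.9\varepsilon/4-0.1\varepsilon=\varepsilon/8$ and $\varepsilon$. If $N>e^{4k}$, there are more than $e^k$ of these functions. Lemma 1 then gives $r_n(G)\ge c_1k/n$, contrary to (8). ∎

**Definition 1.** *A family $(U^\lambda)_{\lambda\in\Lambda^M}$ of random elements of $W^\perp$ has* **cost at most $A$** *if there is a finitely supported distribution $\pi$ on $W^\perp$ such that, for all $\lambda$,*
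$$nE\|U^\lambda-EU^\lambda\|^2+\mathrm{KL}(\mathrm{law}(U^\lambda),\pi)\le A .$$

We call $\pi$ the reference law. Changing the sign of a family preserves its cost. The cost of a sum of independent families is at most the sum of their costs: the variances add, and one can convolve the reference laws.

**Lemma 5.** *Under (8), there is a family of cost at most $C\Psi(k,M)$ such that $EU^\lambda=\Pi f_\lambda$ for all $\lambda$.*

*Proof.* We omit the index $\lambda$ and write $g=\Pi f_\lambda$.

*Step 1: sampling.* Let $S_m\in G'$ be the average of $m$ independent draws, each equal to $\Pi f_j$ with probability $\lambda_j$ and to $0$ with the remaining probability. By Lemma 4(i),
$$ES_m=g,\qquad E\|S_m-g\|^2\le C\eta^2k/m. \tag{9}$$
Set
$$\tau=\log(e+M/k),\qquad m_0=\lceil k/\tau\rceil,\qquad m_i=2^im_0,\qquad J=\lceil\log_2\tau\rceil .$$
Then $m_J\ge k$. For all $\lambda$, the values of $S_{m_0}$ lie in one set $\mathcal S\subset G'$ with $\log|\mathcal S|\le h:=\log\binom{M+m_0}{m_0}$. If $k\ge\tau$, then
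$$h\le\frac{2k}\tau\log\Big(e+\frac{eM\tau}k\Big)\le4k .$$
If $k<\tau$, then $m_0=1$ and $h=\log(M+1)$.

*Step 2: nets and dither.* Let $\mathcal N\subset G'$ be a maximal set with pairwise distances greater than $\eta$. Iterating Lemma 4(ii) shows that
$$\text{a set of diameter at most }2^i\eta\text{ contains at most }e^{4ki}\text{ points of }\mathcal N. \tag{10}$$
The set $G'$ is covered by at most $e^{4k}$ balls of radius $C\eta\sqrt\tau$. For $k\ge\tau$ this follows from (9), with centers in $\mathcal S$. For $k<\tau$ one ball suffices, by Lemma 4(i). Hence
$$\log|\mathcal N|\le Ck(1+J). \tag{11}$$

Put $\mathcal Q=3\mathcal N$. For $x\in3G'$, let $q(x)$ be a nearest point of $\mathcal Q$, and let $e(x)=q(x)-x$. Then $\|e(x)\|\le3\eta$. Since $G'$ is convex and contains $0$, every sum of at most three of its points lies in $3G'$.

Let $\mathcal D\subset G'$ be a maximal set with pairwise distances greater than $6\eta$. By (10), $|\mathcal Q|\le e^{16k}|\mathcal D|$, and every ball of radius $6\eta$ contains at most $e^{8k}$ points of $\mathcal Q$. For each $s\in G'$, the map $y\mapsto q(s+y)$ is injective on $\mathcal D$. In particular $|\mathcal D|\le|\mathcal Q|$. Moreover, if $D$ is uniform on $\mathcal D$ and independent of a random $S\in G'$, then
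$$P\big(q(S+D)=a\big)\le\frac1{|\mathcal D|}\le\frac{e^{16k}}{|\mathcal Q|},\qquad a\in\mathcal Q. \tag{12}$$
Denote the bias of this rounding by $b(m)=E\,e(S_m+D)$.

*Step 3: the largest sample size.* Put $V=q(S_{m_J}+D)-D$. Then $EV=g+b(m_J)$. By (9), $E\|V-g\|^2\le C\eta^2$. Take the uniform reference law on the set $\mathcal Q-\mathcal D$. By (11), the cost of $V$ is at most $Ck(1+J)$.

*Step 4: the smallest sample size.* Let $\zeta$ be an independent Bernoulli variable with mean $p=\min(1,\sqrt{k/h})$, and put
$$V_0=(\zeta/p)\,e(S_{m_0}+D).$$
Then $EV_0=b(m_0)$. For the reference law, replace $S_{m_0}$ by a uniform element of $\mathcal S$. This changes the construction only when $\zeta=1$, so the divergence is at most $ph$. The cost of $V_0$ is thus at most
$$9k/p+ph\le C\big(k+\sqrt{k\log M}\big).$$

*Step 5: doubling the sample size.* Fix $m$. Let $S',S''$ be copies of $S_m$, and let $D,D',D''$ be uniform on $\mathcal D$, all five independent. Set
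$$S=\frac{S'+S''}2,\qquad\tilde D=\frac{D'+D''}2,\qquad Z=S+D+\tilde D .$$
Define
$$\begin{aligned}
A_m&=q(Z)-q(S+D)-\tilde D&&=e(Z)-e(S+D),\\
B_m&=q(Z)-\frac{q(S'+D')+q(S''+D'')}2-D&&=e(Z)-\frac{e(S'+D')+e(S''+D'')}2 .
\end{aligned}$$
Both have norm at most $6\eta$. Since $S$ has the law of $S_{2m}$,
$$EB_m-EA_m=b(2m)-b(m). \tag{13}$$

We claim that each has cost at most $Ck$. Define the reference law for $A_m$ as follows. Draw $a$ uniformly from $\mathcal Q$, and draw $\tilde D$ independently from its own law. Then draw $z$ uniformly from the points of $\mathcal Q$ within $6\eta$ of $a+\tilde D$. Output $z-a-\tilde D$, or $0$ if there is no such point. This law does not depend on $\lambda$.

In the true construction, $q(S+D)$ is independent of $\tilde D$ and satisfies (12). Given these two variables, $q(Z)$ is one of the at most $e^{8k}$ admissible points $z$. So the law of $A_m$ is at most $e^{24k}$ times the reference law.

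For $B_m$, the variables $q(S'+D')$, $q(S''+D'')$ and $D$ are independent. Replace the first two by independent uniform elements $a',a''$ of $\mathcal Q$. Replace $q(Z)$ by a uniform point of $\mathcal Q$ within $6\eta$ of $(a'+a'')/2+D$, with the same convention as before. Using (12) twice bounds the ratio of the laws by $e^{40k}$. This proves the claim.

*Step 6: summation.* Take mutually independent copies of all the variables $V,V_0,A_{m_i},B_{m_i}$, and put
$$U=V-V_0-\sum_{i=0}^{J-1}\big(B_{m_i}-A_{m_i}\big).$$
By (13) the biases telescope, so $EU=g$. The cost is at most $C\big(k(1+J)+\sqrt{k\log M}\big)\le C'\Psi(k,M)$. ∎

**Theorem 2.** *Assume (A1). For every design distribution, every dictionary in $\mathcal F_0$, and all $n\ge1$, $k\ge1$ with $r_n(G)\le k/n$, there is an aggregate $\tilde f_n$ such that*
$$R(\tilde f_n,f)\le\min_{\lambda\in\Lambda^M}\|f_\lambda-f\|^2+C\,\frac{\Psi(k,M)}n\qquad\text{for all }f\in\mathcal F_0 .$$
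*The constant $C$ depends only on $\sigma$ and $L$.*

*Proof.* For $n=1$ the zero estimator suffices. For $n\ge2$, assume (8) and split the sample into two parts of size at least $n/3$. Compute $\hat f_W$ from the first part. Let $\pi$ be the reference law from Lemma 5. On the second part, apply Lemma 3 to the translate of $\pi$ by $\hat f_W$.

Take for $\rho$ the law of $\hat f_W+U^\lambda$, with $\hat f_W$ held fixed. Since $U^\lambda\in W^\perp$ has mean $\Pi f_\lambda$,
$$\int\|u-f\|^2\rho(du)=\|\hat f_W-f_W\|^2+\|\Pi(f_\lambda-f)\|^2+E\|U^\lambda-EU^\lambda\|^2 .$$
By (3), the first term has expectation at most $Ck/n$. The second is at most $\|f_\lambda-f\|^2$. By Lemma 5, the third term and the divergence term of Lemma 3 total at most $C\Psi(k,M)/n$. ∎

This aggregate uses $P^X$, $\sigma$ and $L$, and we do not claim that it can be computed efficiently. Combining the two theorems gives the order of the largest gap.

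**Corollary 1.** *Assume (A1) and (A2). For all sufficiently large $M$ and all $n\ge C\log^4M$,*
$$\sup\Big\{\frac{\Delta_n(G)}{r_n(G)}:\ r_n(G)\ge\frac{\log M}n\Big\}\asymp\log\log M,$$
*where the supremum is over dictionaries of $M$ functions in $\mathcal F_0$.*

*Proof.* For the upper bound, apply Theorem 2 with $k=nr_n(G)$. For the lower bound, apply Theorem 1 with $k=\lceil C'\log M\rceil$ and $C'$ large. ∎

Tsybakov (2003) defined optimal rates for any class $\mathcal F$ of regression functions and any class $\mathcal F'$ of admissible dictionary elements. Theorem 2 and the monotonicity of $\Psi$ give the following bounds in that generality.

**Corollary 2.** *Assume (A1), and let $P^X$ be arbitrary. Let $\mathcal F'\subset\mathcal F\subset\mathcal F_0$, where $\mathcal F$ is convex and contains $0$. Take suprema over dictionaries of $M$ functions in $\mathcal F'$, and put $r^*=\sup_Gr_n(G)$. Then*
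$$r^*\le\sup_G\Delta_n(G,\mathcal F)\le C\,\frac{\Psi(1+nr^*,M)}n .$$

Finally, consider deterministic design points. Identify functions with vectors in $\mathbf R^n$, put $\|g\|^2=n^{-1}\sum_ig(X_i)^2$, and define $r_n(G)$ in this model. Here no boundedness is needed.

**Theorem 3.** *Assume (A1) and a fixed design. Let $f_1,\dots,f_M\in\mathbf R^n$ be arbitrary, and suppose that $r_n(G)\le\sigma^2k/n$ with $k\ge1$. The least squares estimator $\hat g$ over $G$ satisfies, for every $f\in\mathbf R^n$,*
$$E_f\|\hat g-f\|^2\le\min_{g\in G}\|g-f\|^2+C\sigma^2\,\frac{\Psi(k,M)}n,$$
*where $C$ is an absolute constant.*

*Proof.* Rescale so that $\sigma=1$. Lemmas 1, 2, 4 and 5 do not involve $L$. They use the model only through its Kullback divergence and Fisher information, which have the same form as before. So they remain valid, and we may again assume (8).

Let $g\in G$ be closest to $f$, and write $\hat g=f_{\hat\lambda}$. Put $Z(u)=2\langle\xi,u\rangle-\|u\|^2$. Since $\hat g$ is the projection of $Y$ on the convex set $G$,
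$$\|\hat g-f\|^2-\|g-f\|^2\le Z(\hat g-g)\le\|(I-\Pi)\xi\|^2+Z(\Pi\hat g-\Pi g).$$
The first term on the right has mean at most $k/n$. Let $\rho_\lambda$ be the law of $U^\lambda$. For every $\lambda$, Lemma 5 and (2) give
$$\begin{aligned}
Z(\Pi f_\lambda-\Pi g)&=\int Z(u-\Pi g)\,\rho_\lambda(du)+\int\|u-\Pi f_\lambda\|^2\rho_\lambda(du)\\
&\le\frac{C\Psi(k,M)}n+\frac2n\log\int e^{nZ(u-\Pi g)/2}\,\pi(du).
\end{aligned}$$
The last expression does not depend on $\lambda$, so the bound holds at $\hat\lambda$. Since $Ee^{nZ(u)/2}=1$ for each fixed $u$, the logarithm has nonpositive mean. ∎

Take as the dictionary the $p$ columns of a design matrix, multiplied by $\pm t$. Then $\hat g$ is the fit of least squares constrained to the $\ell_1$ ball of radius $t$. For $p\ge3$ and every design matrix, its maximal prediction risk over that ball is therefore within a factor $C\log\log p$ of the minimax risk, whenever the latter is at least $\sigma^2(\log p)/n$.

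## References

1. Bellec, P.C.: Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. Bernoulli **25** (2019).
2. Birgé, L.: Approximation dans les espaces métriques et théorie de l'estimation. Z. Wahrsch. Verw. Gebiete **65** (1983).
3. Blanchet, J., Glynn, P.: Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Proc. Winter Simulation Conference (2015).
4. Catoni, O.: *Statistical Learning Theory and Stochastic Optimization.* Lecture Notes in Mathematics 1851, Springer (2004).
5. Dalalyan, A., Tsybakov, A.: Mirror averaging with sparsity priors. Bernoulli **18** (2012).
6. Gill, R., Levit, B.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli **1** (1995).
7. Ingster, Yu., Suslina, I.: *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer (2003).
8. Juditsky, A., Nemirovski, A.: Functional aggregation for nonparametric regression. Annals of Statistics **28** (2000).
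9. Juditsky, A., Rigollet, P., Tsybakov, A.: Learning by mirror averaging. Annals of Statistics **36** (2008).
10. Koltchinskii, V.: Sparse recovery in convex hulls via entropy penalization. Annals of Statistics **37** (2009).
11. Le Cam, L.: Convergence of estimates under dimensionality restrictions. Annals of Statistics **1** (1973).
12. Lecué, G.: Empirical risk minimization is optimal for the convex aggregation problem. Bernoulli **19** (2013).
13. Lifshits, M.: Bounds for entropy numbers for some critical operators. Trans. Amer. Math. Soc. **364** (2012).
14. Milman, V., Szarek, S.: A geometric lemma and duality of entropy numbers. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1745, Springer (2000).
15. Mourtada, J., Vaškevičius, T., Zhivotovskiy, N.: Local risk bounds for statistical aggregation. arXiv:2306.17151 (2023).
16. Neykov, M.: On the minimax rate of the Gaussian sequence model under bounded convex constraints. IEEE Trans. Inform. Theory **69** (2023).
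17. Peng, J.: Optimal rates for aggregation of affine estimators. arXiv:2609.07166 (2026).
18. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1981).
19. Rakhlin, A., Sridharan, K., Tsybakov, A.: Empirical entropy, minimax regret and minimax risk. Bernoulli **23** (2017).
20. Tsybakov, A.: Optimal rates of aggregation. In: *Learning Theory and Kernel Machines*, Lecture Notes in Computer Science 2777, Springer (2003).
21. Zamir, R., Feder, M.: On universal quantization by randomized uniform/lattice quantizers. IEEE Trans. Inform. Theory **38** (1992).
22. Zhang, L.: Nearly optimal minimax estimator for high-dimensional sparse linear regression. Annals of Statistics **41** (2013).
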